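# Limits to Efficiency Gains in Staggered Rollout Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Sant'Anna (2023) estimate effects in randomized staggered rollouts by adjusting for a chosen vector of pre-treatment contrasts. We bound what can be gained by choosing other contrasts, or by leaving their class altogether. Suppose that units are i.i.d., untreated outcomes follow a time-reversible latent-state model, effects are independent of untreated outcomes, and no cohort is followed for longer than it was observed before adoption. Then one explicit "mirror" contrast brings the variance within a factor of two of every design-unbiased estimator, linear or not, for any cohort sizes and any number of periods $T$. The recommended default contrast can lose a factor of order $T$. In the worst case over designs and targets, lowering the factor to $2-\varepsilon$ takes at least order $\log T$ fixed contrasts. We also drop the follow-up restriction for the simple average effect, with homogeneous effects and mixtures of nonnegative AR(1) covariances. With $T_0$ baseline periods and $d$ free coefficients, the worst-case loss relative to the best linear estimator has exact order $(T/T_0)^{1/(2d+1)}$.

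## 1 Introduction

When treatment dates are randomly assigned, a comparison between two cohorts made before either is treated has mean zero. Roth and Sant'Anna (2023, henceforth RS) use such comparisons to reduce variance. Given a vector $\hat X$ of them, they find the best estimator of the form $\hat\theta_0-\hat X'\beta$, and show how to estimate $\beta$ and conduct inference.

Their notion of efficiency is relative to $\hat X$, which the researcher must choose. Using every available comparison overfits badly in their monthly simulations. They therefore recommend one scalar contrast, taken from Callaway and Sant'Anna (2021). This leaves open how much precision is given up. Could other contrasts, more contrasts, or a nonlinear adjustment do much better?

In this paper, we show that a different scalar contrast can do much better. Under a nonparametric model of serial dependence, we also show that it leaves at most a factor of two to be gained.

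To see the idea, suppose that one cohort is treated in the middle of the panel and another is never treated. Let $Z$ be a unit's average untreated outcome over the $L$ periods after the adoption date. Adjustment amounts to predicting $Z$ from earlier outcomes. Let $Z^M$ be the average over the $L$ periods before the adoption date. If outcomes are driven by a stationary, time-reversible Markov state, then $Z$ and $Z^M$ are i.i.d. given the state $\xi$ at the moment of adoption. Hence
$$\operatorname{Var}(Z-Z^M)=2\,E[\operatorname{Var}(Z\mid\xi)].$$
No function of past outcomes predicts $Z$ better than $\xi$ does. Subtracting $Z^M$ is thus within a factor of two of the best adjustment, and it requires no knowledge of the process.

With staggered adoption, a cohort serves as a control before it is treated, so the cohort-level problems interact. We separate them by a change of basis and reflect the resulting weights about each adoption date. This gives a single contrast $\hat X^M$ of the kind that RS allow. We prove three main results.

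1. **A lower bound for all design-unbiased estimators** (Proposition 2.1). Suppose units are i.i.d. draws from the reversible model, effects are independent of untreated outcomes, and each cohort's history is at least as long as its follow-up. Then no such estimator has less than half the variance of $\hat\theta_0-\hat X^M$. The model may include a random walk. Without one, optimal adjustment for $\hat X^M$ loses at most a factor $1+\beta^*\le2$, where $\beta^*$ is the coefficient that the RS procedure already estimates.

2. **The factor two is sharp** (Proposition 2.2). There are designs and targets satisfying these conditions for which any list of fixed contrasts that guarantees a factor $2-\varepsilon$ has length at least of order $\log T$.

3. **The cost of a short baseline** (Proposition 2.3). Consider the simple average effect, homogeneous effects, and covariances that are mixtures of nonnegative AR(1) components. With $T_0$ periods before the rollout and $d$ free coefficients, the worst-case loss relative to the best linear estimator has order $(T/T_0)^{1/(2d+1)}$.

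The outcome model is used only to compare variances. Unbiasedness, and the inference methods of RS, do not depend on it.

**Related Literature.** The closest work is RS, who build on Lin (2013). They leave open both the comparison with semiparametric efficiency and the analysis of long vectors $\hat X$. Lei and Ding (2021) study how many covariates an experiment can afford. We ask how many contrasts it needs.

Frison and Pocock (1992) and McKenzie (2012) quantify the gain from several baseline measurements in two-group experiments. Under parallel trends, Borusyak, Jaravel and Spiess (2024) give an estimator that is efficient for spherical errors, and Harmon (2023) gives one for random-walk errors. Chen, Sant'Anna and Xie (2025) attain the semiparametric bound for fixed $T$ by estimating the covariance structure. Our guarantee holds for one set of weights, uniformly over $T$ and over a nonparametric family of processes. We are not aware of an earlier guarantee of this kind, or of earlier lower bounds on the number of contrasts.

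Several ingredients are borrowed. Differencing symmetrically around the treatment date is an old remedy for selection bias (Heckman and Robb 1985; Chabé-Ferret 2015). The variance identity above underlies the factor two for nearest-neighbor prediction (Cover 1968), and the symmetry we use is a form of reflection positivity (Osterwalder and Schrader 1973). Our change of basis uses Helmert contrasts; Zhang and Zhao (2021) use related nested comparisons for testing.

The information bound in the proof of Proposition 2.1 is a version of the bound for monotone missing data (Robins and Rotnitzky 1995), put in the form of Godambe and Joshi (1965). The determinant argument for Proposition 2.2 comes from the bandit literature (e.g. Russo and Van Roy 2013). The geometric grid in Proposition 2.3 resembles those used for reduced bases (Maday, Patera and Turinici 2002).

## 2 Model and Theoretical Results

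### 2.1 Model

We observe $N$ units in periods $1,\dots,T$. Unit $i$ adopts at date $G_i\in\mathcal G\subseteq\{2,\dots,T,\infty\}$, and we see $Y_{it}=Y_{it}(G_i)$. Cohort $g$ has fixed size $N_g\ge1$. We assume $\infty\in\mathcal G$. If everyone is eventually treated, this is arranged by ending the panel just before the last adoption. Write $U_{it}=Y_{it}(\infty)$ and $\tau_{itg}=Y_{it}(g)-U_{it}$.

**Assumption 1 (Design).** Given the potential outcomes, $G$ is uniform over assignments with cohort sizes $(N_g)$. Moreover, $\tau_{itg}=0$ for $t<g$.

To compare estimators, we average the randomization variance over populations drawn from the following model.

**Assumption 2 (Outcome model).** The pairs $(U_i,\tau_i)$ are i.i.d. with finite second moments, and:

(i) $\tau_i$ is independent of $U_i$.

(ii) Dropping the unit index, $U_t=\mu_t+R_t+W_t$, where the $\mu_t$ are constants. For each adoption date $s$ there is a random element $\xi_s$ such that, conditional on $\xi_s$,

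- $(W_1,\dots,W_{s-1})$ and $(W_s,\dots,W_T)$ are independent;
- $(W_{s-1},\dots,W_{s-m})$ and $(W_s,\dots,W_{s+m-1})$ have the same distribution, where $m=\min(s-1,\,T-s+1)$.

The process $R$ is a random walk with i.i.d. increments, possibly zero, and is independent of $W$ and the $\xi_s$.

**Remark 1 (What the model covers).** Let $\xi(\cdot)$ be a stationary, time-reversible Markov process in continuous time. Given its path, let the $W_t$ be independent, each drawn from a fixed kernel evaluated at $\xi(t)$. Then part (ii) holds with $\xi_s=\xi(s-\tfrac12)$. The state may have any dimension, and may include permanent traits such as a unit's mean, volatility and persistence. Examples are Poisson counts with a reversible latent intensity, and sums of independent Gaussian AR(1) processes with nonnegative coefficients. Unit-specific cycles and trends are generally excluded. Part (i) allows effects to vary freely with $t$ and $g$. ▲

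**Notation.** Sums over $s$ run over the finite dates in $\mathcal G$. We write $N_{>s}$ and $N_{\ge s}$ for the numbers of units with $G_i>s$ and $G_i\ge s$. The period-$t$ mean is $\bar Y_{tg}$ for cohort $g$, and $\bar Y_{t,>s}$ for units with $G_i>s$.

### 2.2 Target Parameters

Let $ATE(t,g)=N^{-1}\sum_i\tau_{itg}$. Under Assumption 1, the targets in RS can be written as
$$\theta=\sum_{g\le t}a_{tg}\,ATE(t,g)$$
for fixed weights, which we take to be not all zero. The simple average $\theta^{simple}$ has $a_{tg}\propto N_g$. The event-study parameter $\theta^{ES}_l$ has $a_{tg}\propto N_g1[t=g+l]$.

**Assumption 3 (History covers follow-up).** $a_{tg}=0$ whenever $t-g+1>g-1$.

Let $T_0=\min\mathcal G-1$ be the number of baseline periods. Assumption 3 holds for $\theta^{ES}_l$ if $l<T_0$, and for every target if $T\le2T_0$. The application in RS has $T_0=16$. There the assumption covers event times 0 to 15, but not averages over the whole rollout. Section 2.6 drops it.

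### 2.3 Class of Estimators Considered

An estimator is a function of the observed outcomes and adoption dates. It is *design-unbiased* if its mean over $G$ equals $\theta$ in every finite population without anticipation. We write $\mathcal V(\tilde\theta)=E[(\tilde\theta-\theta)^2]$. For a design-unbiased estimator this is the expected randomization variance.

The unadjusted estimator is $\hat\theta_0=\sum_{g\le t}a_{tg}(\bar Y_{tg}-\bar Y_{t,>t})$. A *contrast* is a linear combination, with nonrandom weights, of differences $\bar Y_{tg}-\bar Y_{tg'}$ with $g,g'>t$. Let $\mathcal L$ be the set of estimators obtained by subtracting a contrast from $\hat\theta_0$. We call these the linear estimators. They are design-unbiased, and they form the RS class when $\hat X$ lists every contrast.

Our first result separates the choice of a linear estimator into one prediction problem per adoption date. Define
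$$H_{ts}=\bar Y_{ts}-\bar Y_{t,>s},\qquad \kappa_s=\frac1{N_s}+\frac1{N_{>s}},$$
$$c_{ts}=a_{ts}+\frac{N_s}{N_{\ge s}}\sum_{g<s}a_{tg}\quad(t\ge s),\qquad Z_s=\sum_{t\ge s}c_{ts}U_t .$$
The comparison group in $H_{ts}$ consists of all later adopters, whether or not they are treated by period $t$.

**Lemma 2.1.** *The elements of $\mathcal L$ are exactly the estimators*
$$\hat\theta(f)=\sum_s\Big(\sum_{t\ge s}c_{ts}H_{ts}-\sum_{t<s}f_{ts}H_{ts}\Big),\qquad f_{ts}\in\mathbb R,$$
*and $\hat\theta(0)=\hat\theta_0$. Under Assumptions 1 and 2(i),*
$$\mathcal V(\hat\theta(f))=\sum_s\kappa_s\operatorname{Var}\Big(Z_s-\sum_{t<s}f_{ts}U_t\Big)+h. \tag{1}$$
*Here $h\ge0$ does not depend on $f$, and $h=0$ if effects are the same for all units.*

All proofs are in the Appendix.

### 2.4 A Lower Bound for All Design-Unbiased Estimators

Under Assumption 3, $c_{ts}=0$ for $t>2s-2$. We can therefore reflect each period $t\ge s$ that carries weight to the period $2s-1-t\ge1$. Define the *mirror contrast* and the associated estimators by
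$$\hat X^M=\sum_s\sum_{t\ge s}c_{ts}\,H_{2s-1-t,\,s},\qquad \hat\theta^M_\beta=\hat\theta_0-\beta\hat X^M .$$
The weights depend only on the target and the cohort sizes. Let $\beta^*$ minimize $\mathcal V(\hat\theta^M_\beta)$.

**Proposition 2.1.** *Suppose Assumptions 1–3 hold, and let $\tilde\theta$ be any design-unbiased estimator. Then*
$$\mathcal V(\tilde\theta)\ \ge\ \tfrac12\,\mathcal V(\hat\theta^M_1)\ \ge\ \tfrac12\,\mathcal V(\hat\theta^M_{\beta^*}).$$
*If also $R=0$ and $\operatorname{Var}(\hat X^M)>0$, then $\beta^*\in[0,1]$ and*
$$\mathcal V(\tilde\theta)\ \ge\ \frac{\mathcal V(\hat\theta^M_{\beta^*})}{1+\beta^*}.$$

The bounds hold for every $N$ and $T$. The competitor may be nonlinear, and may be built with knowledge of the outcome distribution. Once the mirror contrast is used, it can lower the standard deviation by at most $1-1/\sqrt2$, or about 29%. If $R=0$ and $\beta^*=0.2$, the possible reduction is below 9%.

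**Example 1 (Two groups).** One cohort has $\ell$ untreated periods followed by $L\le\ell$ treated periods, and the other is never treated. The target is the average effect over the $L$ periods. Effects are homogeneous, and $U_t$ is the sum of a Gaussian unit effect with variance $v$ and independent standard Gaussian noise. Dividing by $\kappa_s$, the variances after optimal adjustment are:

| Contrasts used | Variance |
|---|---|
| Last untreated period (the RS default) | $1/L+v/(1+v)$ |
| Mirror, with $\beta^*=Lv/(1+Lv)$ | $(1+\beta^*)/L$ |
| All | $1/L+v/(1+\ell v)$ |

With $v=1$ and $L=24$, the default has 6.6 times the variance of the mirror estimator. Letting $\ell\to\infty$ shows that the factor $1+\beta^*$ is sharp at every $\beta^*\in[0,1)$.

**Remark 2 (Regular estimators).** Fix $T$, and let the weights and cohort shares converge, the latter to positive limits. The proof of Proposition 2.1 computes information bounds along submodels with bounded scores. These are locally asymptotically normal. By the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2), a regular estimator has limiting variance at least equal to the information bound of each such submodel. So, as an estimator of the super-population target $E[\theta]$, $\hat\theta^M_1$ is within a factor of two of the semiparametric efficiency bound. ▲

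### 2.5 Adding More Contrasts

The mirror contrast is not always the best choice, and one might expect a few more contrasts to improve the guarantee. In the worst case they do not.

A *family with $d$ coefficients* is a set $\mathcal F=\{\hat\theta_0-\hat X_0-\hat X'\beta:\beta\in\mathbb R^d\}$, where $\hat X_0$ and the entries of $\hat X$ are contrasts. RS take $\hat X_0=0$, so lower bounds for these families apply to theirs.

Let $\mathcal S$ be the set of positive definite matrices of the form
$$S_{tt'}=\sum_k m_k\,\rho_k^{|t-t'|},\qquad m_k\ge0,\quad\rho_k\in[0,1],$$
with finitely many terms. The values $\rho=0$ and $\rho=1$ give white noise and a unit effect. Let $V_S$ be the variance (1) when effects are homogeneous and $\operatorname{Var}(U)=S$. For a given design and target, define
$$\mathcal R_d=\inf_{\mathcal F}\ \sup_{S\in\mathcal S}\ \frac{\min_{\tilde\theta\in\mathcal F}V_S(\tilde\theta)}{\min_{\tilde\theta\in\mathcal L}V_S(\tilde\theta)},$$
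where the infimum is over families with $d$ coefficients. The contrasts may be tailored to the design and the target, and $\beta$ is chosen with knowledge of $S$.

Every Gaussian process with covariance in $\mathcal S$ satisfies Assumption 2(ii). Hence Proposition 2.1 gives $\mathcal R_d\le2$ under Assumption 3.

**Proposition 2.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $d\ge0$ and $T\ge C_\varepsilon^{\,d+1}$, there are a design with equal cohort sizes and a convex average of the $ATE(t,g)$ satisfying Assumption 3 such that $\mathcal R_d\ge2-\varepsilon$.*

Thus, for every fixed $d$, the supremum of $\mathcal R_d$ over panel lengths, designs and targets satisfying Assumption 3 is exactly two.

In the construction, the cohorts have histories of very different lengths. A shock of given persistence looks permanent to the cohorts with short histories, which must difference it out. It looks like noise to the next cohort, for which differencing doubles the variance. A low-dimensional family cannot place this dividing line at every possible cohort.

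### 2.6 Short Baselines

Without Assumption 3, a constant guarantee may be unavailable. For the simple average we can determine the exact order of the loss.

**Proposition 2.3.** *There are absolute constants $0<c<C$ such that, for the target $\theta^{simple}$, all $d\ge0$ and all $1\le T_0<T$,*
$$c\,(T/T_0)^{1/(2d+1)}\ \le\ \sup\mathcal R_d\ \le\ C\,(T/T_0)^{1/(2d+1)} .$$
*The supremum is over designs with $T$ periods and first adoption at date $T_0+1$. The lower bound uses only covariances made of a unit effect and white noise.*

As $T/T_0$ grows, order $\log(T/T_0)$ coefficients are therefore necessary and sufficient for a bounded worst-case loss. The family that attains the upper bound mirrors the late cohorts and adjusts the early ones for their mean past outcome. The earliest cohorts are sorted into $d$ geometric bins by length of history, with one coefficient per bin.

### 2.7 Implications for Existing Estimators

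The default in RS is
$$\hat X^{CS}=\sum_{g\le t}a_{tg}(\bar Y_{g-1,g}-\bar Y_{g-1,>t}).$$
Its loss in Example 1 persists when there are many cohorts.

**Example 2 (An evenly spaced rollout).** Let $T=2K$. Cohorts of size $n$ adopt at dates $K+1,\dots,2K$, and $nK$ units are never treated. Take $\theta^{simple}$, rescaled so that $a_{tg}=1$, with homogeneous effects and $S=I+\mathbf 1\mathbf 1'$. Put $L_s=T-s+1$. Then $c_{ts}=N/N_{\ge s}\in[1,2]$ and $1\le n\kappa_s\le1+1/K$.

The total weight that $\hat\theta_0-\beta\hat X^{CS}$ gives to a cohort is $1-\beta$ times its total weight in $\hat\theta_0$. By (1), the unit effect contributes at least $(1-\beta)^2\sum_sL_s^2/n$ to the variance. For $\beta\ge0$, the weight on $\bar Y_{s-1,s}$ is at most $-\beta L_s$, so the noise contributes at least $\beta^2\sum_sL_s^2/n$. The variance is therefore at least $\sum_sL_s^2/(2n)$ for every $\beta$.

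On the other hand, (1) gives $V_S(\hat\theta^M_1)\le8(1+1/K)\sum_sL_s/n$. Since $\sum_sL_s^2/\sum_sL_s=(2K+1)/3$, the default's variance is at least $T/64$ times that of $\hat\theta^M_1$.

### 2.8 Extensions and Practical Considerations

**Remark 3 (Implementation).** One can use $\hat X=(\hat X^{CS},\hat X^M)'$, dropping one entry if the two are proportional. With optimal coefficients, this is never worse than the default, and it keeps the guarantee of Proposition 2.1. For fixed $T$ and under their regularity conditions, RS show that the plug-in estimator has the same limiting distribution as the one with optimal coefficients. That result, and their confidence intervals and randomization tests, apply to this $\hat X$ without Assumption 2. When $R=0$, the coefficient fitted on $\hat X^M$ alone estimates the $\beta^*$ in the second bound. That interpretation does rely on Assumption 2. ▲

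**Remark 4 (Stationarity is not enough).** Take two groups, $\ell$ untreated periods and one treated period. If $\mathcal S$ is replaced by all positive definite stationary covariances, then $\mathcal R_d=\infty$ for every $d<\ell$. The Appendix gives the short proof. ▲

**Remark 5 (Scope).** Propositions 2.2 and 2.3 concern contrasts with fixed weights. They do not constrain procedures, such as feasible generalized least squares, that choose the weights from the data. Their lower bounds use geometrically spaced adoption dates, and better guarantees may be possible for a particular rollout. We have not optimized $C_\varepsilon$, $c$ or $C$. ▲

## 3 Conclusion

The recommended version of the RS estimator can be improved by a factor of order $T$ by changing its one contrast. With reversible outcomes, effects independent of untreated outcomes, and histories as long as the follow-up, no design-unbiased estimator can then gain more than a further factor of two. No fixed number of contrasts gives a better guarantee over all designs and targets. It remains open whether a similar bound holds when effects depend on the latent state in a restricted way.

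## Appendix: Proofs

For a function $\phi$ of $(U_i,\tau_i)$, let $D_s\phi$ be its mean in cohort $s$ minus its mean over later cohorts. The unit weights in $D_s$ sum to zero, and their squares sum to $\kappa_s$. For $r>s$, they are constant on the units that enter $D_r$. Since units are i.i.d. given $G$,
$$E[D_s\phi\mid G]=0,\qquad \operatorname{Cov}(D_s\phi,D_r\tilde\phi)=1[s=r]\,\kappa_s\operatorname{Cov}(\phi,\tilde\phi). \tag{A.1}$$
We write $U_{<s}=(U_1,\dots,U_{s-1})$ and $\zeta_g=\sum_{t\ge g}a_{tg}\tau_{tg}$. The mean of $\zeta_g$ in cohort $g$ is $\bar\zeta_g$.

### Proof of Lemma 2.1

The elements of $\mathcal L$ are the estimators $\sum_{t,g}w_{tg}\bar Y_{tg}$ with $w_{tg}=a_{tg}$ for $g\le t$ and $\sum_gw_{tg}=0$ for each $t$.

Fix $t$. The combination $\sum_sx_sH_{ts}$ has weights $w_{tg}=x_g-N_g\sum_{s<g}x_s/N_{>s}$, where $x_\infty=0$. These weights sum to zero. Summing them over $g\ge s$ gives $\sum_{g<s}w_{tg}=N_{\ge s}\sum_{r<s}x_r/N_{>r}$. Therefore
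$$x_s=w_{ts}+\frac{N_s}{N_{\ge s}}\sum_{g<s}w_{tg}.$$
This is a triangular bijection between $x$ and the weights that sum to zero. It follows that $w_{tg}=a_{tg}$ for all $g\le t$ if and only if $x_s=c_{ts}$ for all $s\le t$. The other $x_s$ are free. If they are zero, the untreated cohorts are weighted in proportion to their sizes, which gives $\hat\theta_0$.

Next,
$$\hat\theta(f)-\theta=\sum_sD_s\Big(Z_s-\sum_{t<s}f_{ts}U_t\Big)+\Big(\sum_s\bar\zeta_s-\theta\Big).$$
Given $G$, the first term has mean zero and is independent of the second. So (A.1) gives (1), with $h=E[(\sum_s\bar\zeta_s-\theta)^2]$. This is zero under homogeneous effects. Since $\sum_s\bar\zeta_s$ has mean $\theta$ given the population, we also have
$$h=\sum_s\operatorname{Var}(\zeta_s)/N_s-\operatorname{Var}(\theta). \tag{A.2}$$
∎

### Proof of Proposition 2.1

We begin with the inequality for a single adoption date.

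**Lemma A.1.** *Under Assumption 2(ii), let $Z=\sum_{k=0}^{m-1}x_kU_{s+k}$ and $Z^M=\sum_{k=0}^{m-1}x_kU_{s-1-k}$. Then*
$$\operatorname{Var}(Z-Z^M)\le2\,E[\operatorname{Var}(Z\mid U_{<s})].$$

*Proof.* Use subscripts $W$ and $R$ for the two random components. Conditioning on $(\xi_s,W_{<s},R_{<s})$ instead of $U_{<s}$ can only lower the expected conditional variance. Hence
$$E[\operatorname{Var}(Z\mid U_{<s})]\ge E[\operatorname{Var}(Z_W\mid\xi_s)]+\operatorname{Var}(Z_R\mid R_{<s}).$$
Given $\xi_s$, the variables $Z_W$ and $Z^M_W$ are i.i.d. So the first term equals $\frac12\operatorname{Var}(Z_W-Z^M_W)$.

Let $\eta_t=R_t-R_{t-1}$ have variance $\sigma^2$, and put $C_k=\sum_{j\ge k}x_j$. The second term equals $\sigma^2\sum_{k\ge0}C_k^2$. Also
$$Z_R-Z^M_R=C_0\eta_s+\sum_{k\ge1}C_k(\eta_{s+k}+\eta_{s-k}),$$
which has variance at most $2\sigma^2\sum_{k\ge0}C_k^2$. Adding the two independent components proves the lemma. ∎

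Let $B=\sum_s\kappa_sE[\operatorname{Var}(Z_s\mid U_{<s})]$. We first show that $\mathcal V(\tilde\theta)\ge B+h$. We may assume that $\mathcal V(\tilde\theta)$ is finite.

*Step 1: a family of perturbed models.* Let $[x]_K$ denote $x$ clipped to $[-K,K]$. Define
$$e_s=[Z_s]_K-E\big[[Z_s]_K\mid U_{<s}\big],\qquad r_s=[\zeta_s]_K-E\big[[\zeta_s]_K\big],$$
$$\psi_g=\frac{e_g+r_g}{N_g}-\sum_{s<g}\frac{e_s}{N_{>s}},\qquad e_\infty=r_\infty=0.$$
Each $\psi_g$ is bounded and has mean zero. For small $|\lambda|$, let $P^\lambda_g$ have density $1+\lambda\psi_g$ with respect to the law of $(U,\tau)$.

For finite $g$, we have $E[e_s\mid U_{<g}]=0$ when $s\ge g$. Also $E[r_g\mid U_{<g}]=0$ by Assumption 2(i). Thus $E[\psi_g\mid U_{<g}]=E[\psi_\infty\mid U_{<g}]$, so $U_{<g}$ has the same law under $P^\lambda_g$ and $P^\lambda_\infty$.

Now generate a unit as follows. Draw $U$ from $P^\lambda_\infty$. For each finite $g$, set $Y_t(g)=U_t$ for $t<g$, and draw $(Y_t(g))_{t\ge g}$ from its conditional law given $U_{<g}$ under $P^\lambda_g$. This unit has no anticipation, and each path $Y(g)$ has its $P^\lambda_g$ law. With $N$ independent such units, the observed data have the same law as in the original model reweighted by $\prod_i(1+\lambda\psi_{G_i}(U_i,\tau_i))$.

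*Step 2: the information bound.* Both $\tilde\theta$ and $\hat\theta_0$ are design-unbiased. They are integrable in the perturbed model because the reweighting is bounded. Hence, for all small $|\lambda|$,
$$E\Big[(\tilde\theta-\hat\theta_0)\prod_i\big(1+\lambda\psi_{G_i}(U_i,\tau_i)\big)\Big]=0.$$
The left side is a polynomial in $\lambda$. Its linear coefficient gives $\operatorname{Cov}(\tilde\theta,\Psi)=\operatorname{Cov}(\hat\theta_0,\Psi)$, where
$$\Psi=\sum_i\psi_{G_i}(U_i,\tau_i)=\sum_s(D_se_s+\bar r_s)$$
and $\bar r_s$ is the mean of $r_s$ in cohort $s$. Since $\hat\theta_0=\sum_s(D_sZ_s+\bar\zeta_s)$, (A.1) and Assumption 2(i) give
$$\operatorname{Cov}(\hat\theta_0,\Psi)=\sum_s\Big(\kappa_s\operatorname{Cov}(Z_s,e_s)+\frac{\operatorname{Cov}(\zeta_s,r_s)}{N_s}\Big),$$
$$\operatorname{Var}(\Psi)=\sum_s\Big(\kappa_s\operatorname{Var}(e_s)+\frac{\operatorname{Var}(r_s)}{N_s}\Big).$$
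As $K\to\infty$, both converge to $B+\sum_s\operatorname{Var}(\zeta_s)/N_s$. By Cauchy–Schwarz, $\operatorname{Var}(\tilde\theta)$ is at least this limit. Design-unbiasedness gives $\operatorname{Var}(\tilde\theta)=\mathcal V(\tilde\theta)+\operatorname{Var}(\theta)$. With (A.2), we obtain $\mathcal V(\tilde\theta)\ge B+h$.

*Step 3: comparison with the mirror estimator.* By Lemma 2.1,
$$\mathcal V(\hat\theta^M_\beta)=\sum_s\kappa_s\operatorname{Var}(Z_s-\beta Z^M_s)+h.$$
Lemma A.1 gives $\mathcal V(\hat\theta^M_1)\le2B+h\le2\mathcal V(\tilde\theta)$, which is the first claim.

If $R=0$, then $\operatorname{Var}(Z_s^M)=\operatorname{Var}(Z_s)$ and $\operatorname{Cov}(Z_s,Z^M_s)=\operatorname{Var}(E[Z_s\mid\xi_s])$. Put $V_0=\sum_s\kappa_s\operatorname{Var}(Z_s)=\operatorname{Var}(\hat X^M)$. Then
$$\beta^*=\frac1{V_0}\sum_s\kappa_s\operatorname{Var}(E[Z_s\mid\xi_s])\in[0,1],\qquad \mathcal V(\hat\theta^M_{\beta^*})=V_0(1-\beta^{*2})+h.$$
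Lemma A.1 now reads $B\ge V_0(1-\beta^*)$. Hence $\mathcal V(\hat\theta^M_{\beta^*})\le(1+\beta^*)(B+h)$. ∎

### Facts about AR(1) processes

The next two proofs use the following calculation. The *mass* of a linear predictor is the sum of its coefficients.

**Lemma A.2.** *Let $U$ be a stationary Gaussian AR(1) process with unit variance and coefficient $\rho=1-u\in[0,1)$. Let $\bar x$ be the mean of $U_1,\dots,U_\ell$, and let $\bar Z$ be the mean of the next $L$ values. Define*
$$\gamma=\frac1L\sum_{k=1}^L\rho^k,\qquad M=\frac{1+\rho}{L^2u}\sum_{k=1}^L(1-\rho^k)^2,\qquad \nu=\frac{1+\rho}{2\rho+\ell u}.$$

*(a) $\operatorname{Var}(\bar Z\mid U_1,\dots,U_\ell)=M$. Every linear predictor $F$ of mass $b$ based on these values satisfies $\operatorname{Var}(\bar Z-F)\ge M+\nu(b-\gamma)^2$.*

*(b) If $\ell\le L$, then $\operatorname{Var}(\bar Z-b\bar x)\le4[M+\nu(b-\gamma)^2]$.*

*(c) The following bounds hold:*
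$$1-Lu\le\gamma\le\min\Big(1,\frac1{Lu}\Big),\qquad \frac1{1+\ell u}\le\nu\le\min\Big(1,\frac2{\ell u}\Big),$$
$$\frac{1+\rho}{Lu}\Big(1-\frac2{Lu}\Big)\le M\le\operatorname{Var}(\bar Z)\le\frac{1+\rho}{Lu},\qquad \frac1{12}\min\Big(Lu,\frac1{Lu}\Big)\le M\le2Lu .$$

*Proof.* (a) Iterating the recursion shows that $\bar Z$ equals $\gamma U_\ell$ plus a combination of later innovations with variance $M$. So $\operatorname{Var}(\bar Z-F)=M+\operatorname{Var}(F-\gamma U_\ell)$. Let $S_\ell$ be the covariance of the first $\ell$ values. By Cauchy–Schwarz, a combination of mass $b-\gamma$ has variance at least $(b-\gamma)^2/\mathbf 1'S_\ell^{-1}\mathbf 1$. Finally, $\mathbf 1'S_\ell^{-1}\mathbf 1=1+(\ell-1)u/(1+\rho)=1/\nu$.

(c) The bounds on $\nu$ follow from the two expressions for $1/\nu$. The bound on $\operatorname{Var}(\bar Z)$ holds because the autocovariances are nonnegative and sum to $(1+\rho)/u$. By concavity, $1-\rho^k\ge(k/L)(1-\rho^L)$, so
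$$M\ge\frac{(1+\rho)(1-\rho^L)^2}{3Lu}. \tag{A.3}$$
Together with $1-\rho^L\ge\frac12\min(1,Lu)$, this gives the bound with constant $1/12$. The remaining bounds follow from $1-\rho^k\le Lu$ for $k\le L$, and from $\sum_{k\ge1}\rho^k\le1/u$.

(b) We have $\operatorname{Var}(\bar x)\le\min(1,(1+\rho)/(\ell u))\le2\nu$. The increments of $U$ have variance $2u$ and nonpositive covariances. Hence $\operatorname{Var}(\bar x-U_\ell)\le2u\sum_{k<\ell}(k/\ell)^2\le2u\ell/3$. Since $\gamma=\rho(1-\rho^L)/(Lu)$ and $2\rho^2\le1+\rho$, (A.3) gives $\gamma^2\operatorname{Var}(\bar x-U_\ell)\le M$. Thus
$$\operatorname{Var}(\bar Z-b\bar x)=M+\operatorname{Var}\big((b-\gamma)\bar x+\gamma(\bar x-U_\ell)\big)\le3M+4\nu(b-\gamma)^2 .$$
∎

### Proof of Proposition 2.2

Let $\delta=\varepsilon/16$, $A=\lceil29^2/\delta^5\rceil$ and $J=2d+3$. Set $C_\varepsilon=2A^9$, so that $T\ge2A^{3J}$.

*Step 1: the design.* There are $J$ treated cohorts and one never-treated cohort, all of the same size. Cohort $j$ adopts after $\ell_j=A^{3j}$ periods. The target averages, with equal weight on each $j$, cohort $j$'s mean effect over periods $\ell_j+1,\dots,2\ell_j$. Assumption 3 holds.

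Each of these windows ends before the next cohort adopts, so $c_{ts}=a_{ts}$. Up to a constant factor, (1) becomes
$$V_S=\sum_{j=1}^J\omega_j\operatorname{Var}(\bar Z_j-F_j),\qquad\omega_j=1+\frac1{J-j+1}\in[1,2].$$
Here $\bar Z_j$ is the mean of $U$ over window $j$, and $F_j$ is a linear predictor based on the first $\ell_j$ periods. Let $b_j$ be the mass of $F_j$, and put $y_j=1-b_j$.

For $k=1,\dots,J$, let $S^{(k)}$ be the sum of two components. The first is an AR(1) covariance with $u=A/\ell_k$ and variance $A/(1+\rho)\in[A/2,A]$. The second is $\delta\mathbf 1\mathbf 1'$. For a given $k$, let $\gamma_j,M_j,\nu_j$ be the quantities in Lemma A.2 with $\ell=L=\ell_j$.

*Step 2: the best linear estimator.* Take $F_k=0$. By Lemma A.2(c), $\operatorname{Var}(\bar Z_k)\le1+\delta$.

For $j\ne k$, take the mirror predictor. It removes the unit effect, and by Lemma A.1 it leaves variance at most $2AM_j/(1+\rho)$. By Lemma A.2(c), this is at most $2\ell_k/\ell_j\le2A^{-(j-k)}$ when $j>k$. It is at most $4A^2\ell_j/\ell_k\le4A^{-(k-j)}$ when $j<k$. Therefore
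$$\min_{\mathcal L}V_{S^{(k)}}\le\omega_k(1+\delta)+\frac{12}{A-1}\le\omega_k(1+2\delta).$$

*Step 3: what a good family must contain.* Suppose that some family with $d$ coefficients has ratio at most $2-\varepsilon$ at every $S^{(k)}$. For each $k$, it then contains an estimator with
$$V_{S^{(k)}}\le\omega_k(2-12\delta)\le4. \tag{A.4}$$
We claim that this estimator's vector $y=y^{(k)}$ satisfies
$$\delta\sum_jy_j^2\le4,\qquad A\sum_{j<k}y_j^2\le25,\qquad|y_k|>\delta. \tag{A.5}$$

The first inequality holds because the unit effect contributes $\delta\sum_j\omega_jy_j^2$ to (A.4).

For the second, let $j<k$. Then $\ell_ju=A^{1-3(k-j)}\le1$, so $\nu_j\ge1/2$. Lemma A.2(a) and (A.4) give $\sum_{j<k}(b_j-\gamma_j)^2\le16/A$. Also $\sum_{j<k}(1-\gamma_j)^2\le\sum_{j<k}(\ell_ju)^2\le1/A$. The triangle inequality gives the claim.

For the third, note that $\ell_ku=A$. By Lemma A.2, $0\le\gamma_k\le1/A$, and term $k$ of $V_{S^{(k)}}$ is at least
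$$\omega_k(1-2/A)\big[1+(b_k-\gamma_k)^2\big].$$
If $|y_k|\le\delta$, this is at least $\omega_k(1-\delta)[1+(1-2\delta)^2]\ge\omega_k(2-6\delta)$. That contradicts (A.4).

*Step 4: counting dimensions.* The vector $y$ is an affine function of $\beta$. So the $y^{(k)}$ span a subspace of $\mathbb R^J$ of dimension $p\le d+1$. Choosing an orthonormal basis, write $y^{(k)}_j=v_j'z_k$ with $v_j,z_k\in\mathbb R^p$ and $\sum_jv_jv_j'=I$. Define
$$\Gamma_k=\delta I+A\sum_{j<k}v_jv_j'.$$
By (A.5), $z_k'\Gamma_kz_k\le29$. Cauchy–Schwarz then gives $\delta^2<(v_k'z_k)^2\le29\,v_k'\Gamma_k^{-1}v_k$. Hence
$$\frac{\det\Gamma_{k+1}}{\det\Gamma_k}=1+A\,v_k'\Gamma_k^{-1}v_k\ge1+\frac{A\delta^2}{29}\ge\Big(1+\frac A\delta\Big)^{1/2},$$
where the last step uses $A\delta^5\ge29^2$.

Since $\Gamma_1=\delta I$ and $\Gamma_{J+1}=(\delta+A)I$, the product of these $J$ ratios is $(1+A/\delta)^p$. Thus $J\le2p\le2d+2$, which contradicts $J=2d+3$. ∎

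### Proof of Proposition 2.3

The symbols $\lesssim$ and $\asymp$ hide absolute constants. For $\theta^{simple}$, we have $c_{ts}\propto N_sN/N_{\ge s}$, which does not depend on $t$. Index cohorts by their history $\ell=s-1$, and put $L=T-\ell$. Then
$$V_S=\sum_\ell\omega_\ell\operatorname{Var}(\bar Z_\ell-F_\ell),\qquad\omega_\ell\propto\kappa_s\Big(\frac{LN_sN}{N_{\ge s}}\Big)^2,$$
where $\bar Z_\ell$ is the mean of $U_{\ell+1},\dots,U_T$.

*Upper bound.* Consider $\ell<T/2$, so that $T/2<L\le T$. Take one AR(1) component with unit variance, and let $m_u=\min(Tu,1/(Tu))$. Let $b_u=1$ if $Tu\le1$, and $b_u=0$ otherwise. Lemma A.2(c) gives $M\asymp m_u$ and $|\gamma-b_u|\le2m_u$. Since $\nu\le1$ and $m_u\le1$,
$$M+\nu(b-\gamma)^2\asymp m_u+\min\Big(1,\frac1{\ell u}\Big)(b-b_u)^2 .$$
A unit effect ($u=0$) contributes exactly $(1-b)^2$, which has the same form with $m_0=0$.

Summing the right side over the components of $S$ gives a function
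$$Q_\ell(b)=m+v(1-b)^2+\Delta_\ell\,b^2 .$$
Here $v$ is the total variance of the components with $Tu\le1$, and $\Delta_\ell$ is the variance-weighted sum of $\min(1,1/(\ell u))$ over the others. Neither $m$ nor $v$ depends on $\ell$. Moreover, $\Delta_\ell$ is nonincreasing, $\ell\Delta_\ell$ is nondecreasing, and $\Delta_\ell\le(T/\ell)m$.

By Lemma A.2(a) and (b),
$$\operatorname{Var}(\bar Z_\ell-b\bar x_\ell)\lesssim Q_\ell(b),\qquad \min_F\operatorname{Var}(\bar Z_\ell-F)\gtrsim\min_bQ_\ell(b)\gtrsim m+\min(v,\Delta_\ell), \tag{A.6}$$
where $\bar x_\ell$ is the mean of the first $\ell$ periods.

Let $q=(T/T_0)^{1/(2d+1)}$, and define the family as follows.

- For $\ell\ge T/2$, use the mirror predictor with coefficient one. By Lemma A.1, this loses at most a factor of two.
- For $T/q\le\ell<T/2$, use $\bar x_\ell$ with coefficient one. Here $Q_\ell(1)\le(1+q)m$.
- The remaining cohorts have $T_0\le\ell<T_0q^{2d}$. For those with $T_0q^{2j-2}\le\ell<T_0q^{2j}$, use $\beta_j\bar x_\ell$, where $j=1,\dots,d$.

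Within a bin, $\Delta_\ell$ lies between its minimum $\Delta$ and $q^2\Delta$. If $v\ge q\Delta$, choose $\beta_j=1$; then $\Delta_\ell\le q\min(v,\Delta_\ell)$ throughout the bin. Otherwise choose $\beta_j=0$; then $v\le q\min(v,\Delta_\ell)$. By (A.6), every cohort's term is within a factor $\lesssim q$ of its minimum. This proves the upper bound.

*Lower bound.* Now let $q=\lfloor(T/T_0)^{1/(2d+1)}\rfloor$. Since $\mathcal R_d\ge1$, we may assume $q\ge4$. Take cohorts $j=0,\dots,d$, with histories $\ell_j=T_0q^{2j}\le T/4$ and sizes proportional to $q^j$. Leave half of the units untreated. After rescaling, the weights satisfy $\omega_j\asymp q^j$.

For $k=0,\dots,d+1$, let $S^{(k)}=T_0I+q^{1-2k}\mathbf 1\mathbf 1'$. A predictor of mass $b_j$ satisfies
$$\operatorname{Var}(\bar Z_j-F_j)\ge\frac{T_0}{T-\ell_j}+q^{-2j}b_j^2+q^{1-2k}(1-b_j)^2,$$
with equality when its coefficients are all equal. The first term is at most $2q^{-2d-1}$. Choosing $b_j=1[j\ge k]$ and summing geometric series gives $\min_{\mathcal L}V_{S^{(k)}}\lesssim q^{-k}$.

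Suppose that a family with $d$ coefficients has ratio at most $r$ at every $S^{(k)}$. Let $b^{(k)}\in\mathbb R^{d+1}$ be the vector of masses of its best member at $S^{(k)}$. The last display implies
$$\big(b^{(k)}_j\big)^2\lesssim r\,q^{-(k-j)}\quad(j<k),\qquad\big(1-b^{(k)}_j\big)^2\lesssim r\,q^{-(j-k+1)}\quad(j\ge k).$$
So $b^{(k)}$ is within $\ell^1$ distance $C_1\sqrt{r/q}$ of the vector $(1[j\ge k])_j$, for an absolute constant $C_1$.

If $2C_1\sqrt{r/q}<1$, the matrix with rows $b^{(k)}-b^{(k+1)}$, $k=0,\dots,d$, is strictly diagonally dominant. It then has rank $d+1$. But the $b^{(k)}$ lie in an affine space of dimension at most $d$, so this is impossible. Hence $r\ge q/(4C_1^2)$. ∎

### Proof of the claim in Remark 4

Identify the prediction error $U_{\ell+1}-\sum_tf_tU_t$ with the monic polynomial $p(z)=z^\ell-\sum_tf_tz^{t-1}$. Suppose that $p$ has $\ell$ distinct roots on the unit circle. Let $S_p$ be the stationary covariance whose spectral measure is uniform on those roots. Then $p$ is the only prediction error with zero variance under $S_p$.

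The polynomials $z^\ell+1$ and $z^\ell-1$ have such roots. So do small real perturbations of their middle coefficients that keep the first palindromic and the second antipalindromic. Indeed, the roots stay simple and are invariant under $z\mapsto1/\bar z$, so they cannot leave the circle. The two kinds of perturbation span the $\ell-1$ middle coefficients, and the two starting polynomials differ in the constant term. These polynomials therefore have an affine hull of dimension $\ell$.

A family with $d<\ell$ coefficients must omit one such $p$, so its minimum variance under $S_p$ is positive. Under $S_p+\eta I$ it is at least as large, while the minimum over $\mathcal L$ tends to zero as $\eta\downarrow0$. ∎
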